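\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\finf}{f_{\rm inf}}

\title{A Short Pathwise Convergence Proof for the\\
Fully Stochastic Second-Order Trust Region Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the main convergence theorem for the second-order
\emph{trust-region-ish} (TRish) algorithm of Curtis and Shi [Optim.\ Methods
Softw.\ 37(3) 844--877, 2022]. The theorem is shown to follow from a
deterministic inequality, which is obtained by comparing the computed step with
one point on the boundary of the trust region. The argument has no case-by-case
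estimates, no Cauchy decrease lemma, and no conditional expectations, and it does
not require unbiased gradient estimates. It permits larger stepsizes than the
original proof and gives a smaller error term. The same inequality also yields the
six other theorems in the convergence analysis of Curtis and Shi.
\end{abstract}

\section{Introduction}

The convergence theory of the stochastic gradient (SG) method \cite{RM} is short
because the expected step is a multiple of the negative gradient. The TRish
algorithm gives up this property. In its first-order form \cite{CSS}, it rescales
each gradient estimate by a rule with three branches, and the branch that is taken
depends on the estimate. In its second-order form \cite{CS}, the step is any
sufficiently good solution of a trust region subproblem whose Hessian may be
indefinite and correlated with the gradient estimate.

Curtis and Shi showed that an SG-type guarantee nevertheless holds in the
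\emph{fully stochastic} regime. Their main theorem \cite[Thm.~4.1]{CS} is the
following. (Result numbers for \cite{CS} refer to the arXiv version of November
2019.) Let $f$ be twice continuously differentiable with infimum $\finf>-\infty$
and $L_g$-Lipschitz gradient. Let the gradient estimates be unbiased with variance
at most $M_g$, and let the Hessian estimates have norm at most $M_H$. If the
parameters satisfy $\gamma_1\ge\gamma_2>0$ and
$0<\alpha\le\gamma_2/(4\gamma_1^2(L_g+M_H))$, then
\begin{equation}\label{eq.CS}
  \E\left[\frac1K\sum_{k=1}^K\|\nabla f(x_k)\|^2\right]
  \le\frac{8(f(x_1)-\finf)}{\gamma_2\alpha K}
  +\left(\frac{8\gamma_1^2}{\gamma_2^2}-1\right)M_g.
\end{equation}
Their proof combines a second-order Taylor estimate, the classical Cauchy decrease
lemma, estimates for the three branches, and a bias--variance identity for
conditional expectations.

In this paper, we show that none of these four ingredients is needed. An
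inequality stronger than \eqref{eq.CS} holds along \emph{every} run of the
algorithm, with $M_g$ replaced by the average of the realized squared gradient
errors. The complete proof consists of Lemma~\ref{lem.step} and one telescoping
sum (Theorem~\ref{th.main}). The coefficient $8\gamma_1^2/\gamma_2^2-1$ improves
to $6\gamma_1/\gamma_2$, and the admissible stepsize grows by a factor of at least
$\gamma_1/\gamma_2$.

The rest of the paper derives \cite[Thms.~4.2--4.7]{CS} from the same lemma. This
dispenses with the second Cauchy lemma, the second three-branch analysis, and the
supermartingale and crossing arguments in \cite{CS}. Two of those theorems omit a
necessary hypothesis, which we supply in \S\ref{sec.PL}. The separate complexity
result for nearly exact derivatives \cite[\S5]{CS} is not considered here.

\section{Literature Review}

We know of no proof of \eqref{eq.CS} in full generality other than the original
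one, but simpler analyses exist for two special cases.

The first special case is that of zero Hessian estimates. Bellavia, Morini, and
Rebegoldi \cite{BMR} simplify the analysis of \cite{CSS} and reduce the constants
of \cite{CS} in this setting. Their inequality (2.14) is a close relative of
\eqref{eq.step.a} below. They prove it branch by branch and then invoke
unbiasedness. Wang and Johansson \cite[App.~D.3]{WJ} observe that first-order
TRish is an SG iteration whose stepsize lies between $\gamma_2\alpha$ and
$\gamma_1\alpha$. We apply their observation to the trust region radius.

The second special case is $\gamma_1=\gamma_2$, where there is only one branch.
Fang, Zheng, and Lavaei \cite[Lem.~4.7]{FZL} bound the expected one-step decrease
in this case for unbiased estimates, under the stepsize restriction that we also
use. They rely on a Cauchy decrease bound that Fang, Na, Mahoney, and Kolar
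\cite[Lem.~2.1]{FNMK} prove, in a constrained extension of TRish, by computing the
Cauchy point in two cases. Here, one comparison takes the place of that
computation.

Biased estimates have been considered for Barzilai--Borwein variants of TRish by
Bellavia, Morini, and Yousefi \cite{BMY}. (We have consulted only the abstract of
that paper.) For the gradient method, deterministic bounds in terms of the
realized errors are classical; see, e.g., \cite{BT,FS}. Finally, the idea of
tracking the increments of the squared gradient norm, used in
Theorem~\ref{th.limit}, appears for SG under additional smoothness in
\cite[Cor.~4.12]{BCN}, and the inductions in \S\ref{sec.PL} are the standard ones
of \cite{BCN,CS}. Our contribution is to handle all branches and all Hessian
estimates in one computation, and to show that the main theorem is deterministic.

\section{Algorithm}

We recall the setting and the method of \cite{CS}. Throughout,
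$\N=\{1,2,\dots\}$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm that
it induces.

\subsection{Problem Description}

The goal is to minimize $f:\R^n\to\R$. At an iterate $x_k$, one has access to a
gradient estimate $g_k\in\R^n$ and a Hessian estimate $H_k\in\R^{n\times n}$. These
may be random, and may depend on each other and on the past in any way. We denote
the gradient error by
\[
  e_k:=\nabla f(x_k)-g_k .
\]

\subsection{Algorithm Description}

The inputs to TRish are a point $x_1\in\R^n$ and deterministic sequences
$\alpha_k>0$ and $\gamma_{1,k}\ge\gamma_{2,k}>0$. Iteration $k$ sets the radius
\begin{equation}\label{eq.radius}
  \Delta_k:=t_k\|g_k\|,\quad\text{where}\quad
  t_k:=\begin{cases}
    \gamma_{1,k}\alpha_k & \text{if } \|g_k\|<1/\gamma_{1,k},\\
    \alpha_k/\|g_k\|     & \text{if } 1/\gamma_{1,k}\le\|g_k\|\le1/\gamma_{2,k},\\
    \gamma_{2,k}\alpha_k & \text{if } \|g_k\|>1/\gamma_{2,k}.
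  \end{cases}
\end{equation}
It then sets $x_{k+1}:=x_k+s_k$, where $s_k$ is any vector that achieves
\emph{Cauchy decrease} for the model $m_k(s):=g_k^Ts+\frac12s^TH_ks$. By
definition, this means that
\begin{equation}\label{eq.cauchy}
  \|s_k\|\le\Delta_k\quad\text{and}\quad
  m_k(s_k)\le m_k(-tg_k)\ \text{ for all $t\ge0$ with $t\|g_k\|\le\Delta_k$}.
\end{equation}
All that we need from the rule for $t_k$ is the evident bound
\begin{equation}\label{eq.band}
  \gamma_{2,k}\alpha_k\le t_k\le\gamma_{1,k}\alpha_k .
\end{equation}

\section{Convergence Analysis}

The following two assumptions are in force for the rest of the paper.

\begin{assumption}\label{ass.f}
The function $f$ is differentiable, $\finf:=\inf f>-\infty$, and $\nabla f$ is
Lipschitz continuous with constant $L_g>0$.
\end{assumption}

Integrating $\nabla f$ along a segment gives the usual bound
\begin{equation}\label{eq.smooth}
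  f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac12L_g\|s\|^2
  \quad\text{for all } x,s\in\R^n .
\end{equation}

\begin{assumption}\label{ass.step}
For all $k\in\N$, one has $\gamma_{1,k}\alpha_k(L_g+2\|H_k\|)\le\frac12$.
\end{assumption}

The hypotheses of each of \cite[Thms.~4.1--4.7]{CS} give
$\gamma_{1,k}\alpha_k(L_g+\|H_k\|)\le\gamma_{2,k}/(4\gamma_{1,k})\le\frac14$, so
they imply Assumption~\ref{ass.step}. Likewise, a conditional variance bound in
\cite{CS} implies the same bound on $\E[\|e_k\|^2]$, which is all that we shall
assume.

\subsection{Fundamental Lemma}

Since $t_k$ depends on $g_k$, averaging the step is of little help. Instead, we
bound the change in $f$ by a difference of two nonnegative multiples of $t_k$, and
apply one side of \eqref{eq.band} to each. For the main theorem, the reader may
take $\rho=\frac12$ throughout.

\begin{lemma}\label{lem.step}
For all $k\in\N$, any $(g_k,H_k)$, and any $\rho$ with
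$\gamma_{1,k}\alpha_k(L_g+2\|H_k\|)\le\rho\le\frac12$,
\begin{equation}\label{eq.step.a}
  f(x_{k+1})-f(x_k)\le\tfrac12\gamma_{1,k}\alpha_k\|e_k\|^2
  -\tfrac12(1-\rho)\gamma_{2,k}\alpha_k\|g_k\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq.step.b}
  f(x_{k+1})-f(x_k)\le\tfrac34\gamma_{1,k}\alpha_k\|e_k\|^2
  -\tfrac18\gamma_{2,k}\alpha_k\|\nabla f(x_k)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$. By \eqref{eq.cauchy}, $m(s)\le m(-tg)$. Both $s$ and $-tg$
have norm at most $\Delta=t\|g\|$, so the quadratic term on each side is at most
$\frac12\|H\|\Delta^2$ in absolute value. Hence
$g^Ts\le-t\|g\|^2+\|H\|\Delta^2$, and \eqref{eq.smooth} gives
\begin{align*}
  f(x+s)-f(x)
  &\le g^Ts+e^Ts+\tfrac12L_g\Delta^2\\
  &\le-t\|g\|^2+t\|e\|\|g\|+\tfrac12(L_g+2\|H\|)t^2\|g\|^2\\
  &\le\tfrac12t\|e\|^2-\tfrac12(1-\rho)t\|g\|^2,
\end{align*}
where the last line uses $2\|e\|\|g\|\le\|e\|^2+\|g\|^2$ and
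$(L_g+2\|H\|)t\le\rho$. Now \eqref{eq.band} yields \eqref{eq.step.a}. For
\eqref{eq.step.b}, take $\rho=\frac12$ and use
$\|g\|^2\ge\frac12\|\nabla f(x)\|^2-\|e\|^2$ and $\gamma_2\le\gamma_1$.
\end{proof}

\subsection{General (nonconvex) objective functions}

In this subsection, $(\gamma_{1,k},\gamma_{2,k})=(\gamma_1,\gamma_2)$ for all
$k\in\N$. The main theorem is now immediate.

\begin{theorem}\label{th.main}
For all $K\in\N$, every run of TRish satisfies
\begin{equation}\label{eq.path}
  \sum_{k=1}^K\alpha_k\|\nabla f(x_k)\|^2
  \le\frac{8}{\gamma_2}(f(x_1)-\finf)
  +\frac{6\gamma_1}{\gamma_2}\sum_{k=1}^K\alpha_k\|e_k\|^2 .
\end{equation}
In particular, if $\alpha_k=\alpha$ and $\E[\|e_k\|^2]\le M_g$ for all $k\in\N$,
then
\begin{equation}\label{eq.main}
  \E\left[\frac1K\sum_{k=1}^K\|\nabla f(x_k)\|^2\right]
  \le\frac{8(f(x_1)-\finf)}{\gamma_2\alpha K}+\frac{6\gamma_1}{\gamma_2}M_g
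  \ \xrightarrow{K\to\infty}\ \frac{6\gamma_1}{\gamma_2}M_g .
\end{equation}
\end{theorem}

\begin{proof}
Sum \eqref{eq.step.b} over $k\le K$ and use $f(x_{K+1})\ge\finf$ to get
\eqref{eq.path}. Divide by $\alpha K$ and take expectations to get
\eqref{eq.main}.
\end{proof}

With $r:=\gamma_1/\gamma_2\ge1$, one has
\begin{equation}\label{eq.compare}
  6r\le8r-1\le8r^2-1,
\end{equation}
so \eqref{eq.main} implies \eqref{eq.CS}. The unaveraged bound in
\cite[Thm.~4.1]{CS} is printed with the coefficient $8r-1$, although the proof
there gives $8r^2-1$. By \eqref{eq.compare}, it holds as printed. This completes
the proof of the main theorem of \cite{CS}.

\medskip
Almost sure convergence can also be read off one run at a time.

\begin{theorem}\label{th.limit}
Suppose that $\sum_k\alpha_k=\infty$. Then $\nabla f(x_k)\to0$ along every run for
which $\sum_k\alpha_k\|e_k\|^2<\infty$. If $\sum_k\alpha_k\E[\|e_k\|^2]<\infty$,
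then $\nabla f(x_k)\to0$ with probability $1$,
\[
  \E\left[\sum_{k=1}^\infty\alpha_k\|\nabla f(x_k)\|^2\right]<\infty,
  \quad\text{and}\quad
  \E\left[\frac{\sum_{k=1}^K\alpha_k\|\nabla f(x_k)\|^2}{\sum_{k=1}^K\alpha_k}\right]
  \xrightarrow{K\to\infty}0 .
\]
\end{theorem}

\begin{proof}
Fix a run with $\sum_k\alpha_k\|e_k\|^2<\infty$, and let
$G_k:=\|\nabla f(x_k)\|$. By \eqref{eq.path}, $\sum_k\alpha_kG_k^2<\infty$, and
hence $\sum_k\alpha_k\|g_k\|^2<\infty$ because $\|g_k\|^2\le2G_k^2+2\|e_k\|^2$.
Let $\ell_k:=L_g\gamma_1\alpha_k\le1$. Since
$|G_{k+1}-G_k|\le L_g\|s_k\|\le\ell_k\|g_k\|$,
\[
  |G_{k+1}^2-G_k^2|\le2\ell_kG_k\|g_k\|+\ell_k^2\|g_k\|^2
  \le\ell_k(G_k^2+2\|g_k\|^2).
\]
The right-hand side is summable, so $\{G_k^2\}$ converges. The limit is zero
because $\sum_k\alpha_kG_k^2<\infty$ and $\sum_k\alpha_k=\infty$.

If $\sum_k\alpha_k\E[\|e_k\|^2]<\infty$, then $\sum_k\alpha_k\|e_k\|^2<\infty$ with
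probability $1$, so the preceding argument applies to almost every run. The two
displayed claims follow by taking expectations in \eqref{eq.path}.
\end{proof}

The choices $\alpha_k=a/(b+k)$ and $\E[\|e_k\|^2]\le M_g\alpha_k$ give
\cite[Thms.~4.2 and 4.3]{CS}. The uniform bound on the second moment of $g_k$ that
is assumed in the latter is not needed.

\subsection{Objective functions satisfying the Polyak--\L{}ojasiewicz condition}
\label{sec.PL}

We now bound the expected optimality gap $d_k:=\E[f(x_k)]-\finf$ under the
following additional assumption. (For constant $f$, the gap is identically zero.)

\begin{assumption}\label{ass.PL}
The function $f$ is not constant, and there exists $c>0$ such that
$2c(f(x)-\finf)\le\|\nabla f(x)\|^2$ for all $x\in\R^n$.
\end{assumption}

Taking $s=-\nabla f(x)/L_g$ in \eqref{eq.smooth} gives
$\|\nabla f(x)\|^2\le2L_g(f(x)-\finf)$, so $c\le L_g$. Thus
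$c\gamma_{1,k}\alpha_k\le\frac12$, and all contraction factors below lie in
$(0,1)$. In each result below, $\|e_k\|^2$ is integrable for all $k$. By induction
with \eqref{eq.step.b} and $f\ge\finf$, so are $f(x_k)$ and
$\|\nabla f(x_k)\|^2$, and hence so is $\|g_k\|^2$. When
$(\gamma_{1,k},\gamma_{2,k})=(\gamma_1,\gamma_2)$, inequality \eqref{eq.step.b}
and Assumption~\ref{ass.PL} therefore give
\begin{equation}\label{eq.rec}
  d_{k+1}\le\left(1-\tfrac14\gamma_2c\alpha_k\right)d_k
  +\tfrac34\gamma_1\alpha_k\E[\|e_k\|^2].
\end{equation}

The next result covers a fixed stepsize.

\begin{theorem}\label{th.linear}
Suppose that Assumption~\ref{ass.PL} holds and that
$(\alpha_k,\gamma_{1,k},\gamma_{2,k})=(\alpha,\gamma_1,\gamma_2)$ for all
$k\in\N$. Given $M_g>0$, let $p:=\frac14\gamma_2c\alpha$ and
$\theta:=3\gamma_1M_g/(\gamma_2c)$.
\begin{enumerate}
\item[\rm(a)] If $\E[\|e_k\|^2]\le M_g$ for all $k$, then
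  $d_{K+1}\le\theta+(1-p)^K(d_1-\theta)$ for all $K$.
\item[\rm(b)] If $\E[\|e_k\|^2]\le M_g\zeta^{k-1}$ for all $k$ and some
  $\zeta\in(0,1)$, then $d_k\le\omega\tau^{k-1}$ for all $k$, where
  $\omega:=\max\{d_1,2\theta\}$ and $\tau:=\max\{1-p/2,\zeta\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), \eqref{eq.rec} gives $d_{k+1}-\theta\le(1-p)(d_k-\theta)$, which we
iterate. In (b), the claim holds for $k=1$, and if it holds for $k$, then
\eqref{eq.rec} gives
\[
  d_{k+1}\le(1-p)\omega\tau^{k-1}+p\theta\zeta^{k-1}
  \le(1-p/2)\omega\tau^{k-1}\le\omega\tau^k. \qedhere
\]
\end{proof}

Both bounds are nondecreasing in $\theta$. By \eqref{eq.compare}, one may replace
$\theta$ by $4(r^2-\frac18)M_g/c$, which gives \cite[Thms.~4.4 and 4.7]{CS}.

The last result covers diminishing stepsizes. Its part (b) is the only place in
this paper where unbiasedness is used.

\begin{theorem}\label{th.sublinear}
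Suppose that Assumption~\ref{ass.PL} holds, that $\alpha_k=a/(b+k)$ with $a,b>0$,
and that one of the following holds for all $k\in\N$.
\begin{enumerate}
\item[\rm(a)] $(\gamma_{1,k},\gamma_{2,k})=(\gamma_1,\gamma_2)$ and
  $\E[\|e_k\|^2]\le M_g\alpha_k$. In this case, let
  \[
    \delta_1:=\tfrac14\gamma_2c\quad\text{and}\quad
    \delta_2:=\tfrac34\gamma_1M_g .
  \]
\item[\rm(b)] $\gamma_{1,k}=\gamma_1$,
  $\gamma_{2,k}=\gamma_1(1-\frac12\eta\alpha_k)$ for a constant $\eta>0$,
  $\|H_k\|\le M$, $\E[e_k\mid x_k]=0$, and $\E[\|e_k\|^2]\le M_g$. In this case,
  let
  \[
    \delta_1:=\tfrac12\gamma_{2,1}c\quad\text{and}\quad
    \delta_2:=\tfrac12\left(\tfrac12\eta+\gamma_1(L_g+2M)\right)\gamma_1M_g .
  \]
\end{enumerate}
If $\delta_1a>1$, then for all $k\in\N$,
\[
  d_k\le\frac{\phi}{b+k},\quad\text{where}\quad
  \phi:=\max\left\{(b+1)d_1,\frac{\delta_2a^2}{\delta_1a-1}\right\}.
\]
\end{theorem}

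\begin{proof}
We first show that
\begin{equation}\label{eq.rec2}
  d_{k+1}\le(1-\delta_1\alpha_k)d_k+\delta_2\alpha_k^2 .
\end{equation}
In (a), this follows from \eqref{eq.rec}. In (b), unbiasedness gives
$\E[\|g_k\|^2]=\E[\|\nabla f(x_k)\|^2]+\E[\|e_k\|^2]$. Apply \eqref{eq.step.a}
with the deterministic value $\rho:=\min\{\frac12,\gamma_1\alpha_k(L_g+2M)\}$ and
take expectations. Since $\gamma_{2,1}\le\gamma_{2,k}\le\gamma_1$,
\begin{align*}
  d_{k+1}-d_k
  &\le-\tfrac12(1-\rho)\gamma_{2,k}\alpha_k\E[\|\nabla f(x_k)\|^2]
    +\tfrac12(\gamma_1-\gamma_{2,k}+\rho\gamma_{2,k})\alpha_k\E[\|e_k\|^2]\\
  &\le-\tfrac14\gamma_{2,1}\alpha_k\E[\|\nabla f(x_k)\|^2]+\delta_2\alpha_k^2,
\end{align*}
and Assumption~\ref{ass.PL} yields \eqref{eq.rec2}.

The claimed bound holds for $k=1$. If it holds for $k$, then with $z:=b+k$,
\[
  d_{k+1}\le\left(1-\frac{\delta_1a}{z}\right)\frac{\phi}{z}
  +\frac{\delta_2a^2}{z^2}
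  \le\frac{(z-1)\phi}{z^2}\le\frac{\phi}{z+1}. \qedhere
\]
\end{proof}

Part (a) gives \cite[Thm.~4.6]{CS}, since
$\frac34\gamma_1\le\gamma_1^2/\gamma_2-\frac18\gamma_2$ by \eqref{eq.compare}.
(The right-hand side is the coefficient derived in the proof there. The statement
has the misprint $\gamma_1^2/\gamma_2^2$, with which $\delta_2$ can be negative.)
Part (b) gives \cite[Thm.~4.5]{CS}. Indeed, the hypotheses of that theorem allow
$M=\min\{M_H,\eta/(2\gamma_1)\}$, in which case our $\delta_2$ is at most
$\frac12(\eta+\gamma_1(L_g+M_H))\gamma_1M_g$. The constant in \cite{CS} is the same
expression with $3\eta$ in place of $\eta$.

The condition $\delta_1a>1$ is not listed in \cite[Thms.~4.5 and 4.6]{CS}, but the
induction there uses it, and it cannot be dropped. If $\delta_1a=1$, then $\phi$
is undefined. If $\delta_1a<1$, then $\phi=(b+1)d_1$. For $f(x)=\frac12x^2$,
$H_k=0$, and $g_1=x_1\pm\sigma$ with equiprobable signs and a small fixed
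$\sigma>0$, this value tends to zero as $x_1\to0$, whereas $d_2$ does not.

\section{Conclusion}

The main convergence theorem for second-order TRish follows from three facts: the
radius is between $\gamma_2\alpha\|g_k\|$ and $\gamma_1\alpha\|g_k\|$, the step is
at least as good for the model as the steepest descent step to the boundary, and
$f$ satisfies \eqref{eq.smooth}. Probability enters only when a deterministic
inequality is averaged. The same inequality gives the other convergence theorems
of \cite{CS}, and it applies unchanged to any radius rule that satisfies
\eqref{eq.band}.

\end{document}
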